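# Optimal Horizon Exponents for Estimating Rare Reward Shortfalls in Ergodic and Stable Black-Box Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator runs a closed-loop system for $H$ steps under independent disturbances of known law. It reports only the sum of bounded rewards, possibly with its gradient. We ask how many runs are needed to estimate, to relative error $\epsilon$, the probability $p$ that this sum falls below a threshold. For thresholds reachable by a bounded exponential tilt, we show that $\widetilde O(H^k/\epsilon^2)$ runs suffice. Here $k=3$ under a two-sided ergodicity condition, $k=2$ for exponentially stable systems with light-tailed disturbances, and $k=1$ for those stable systems when gradients are available. The algorithms need no convexity, state access or value function. In each case we prove a lower bound of $H^{k-o(1)}/\epsilon^2$ for $\epsilon\ge1/H$. When $p$ is exponentially small in $H$, the three costs are cubic, quadratic and linear in $\log(1/p)$, up to logarithmic factors. Finally, suppose disturbances are bounded and their influence decays like $\mathrm{lag}^{-\alpha}$. The cost is then polynomial for $\alpha\ge2$. For $1<\alpha<2$, constant accuracy and large enough class constants, it is $\exp(\Theta(H^{2-\alpha}))$.

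## 1 Introduction

Simulation-based safety evaluation drives a system with random disturbances $X\sim P_0$, scores the episode by a number $f(X)$, and asks for
$$p_\gamma:=P_0(f(X)\le\gamma).$$
Naive Monte Carlo needs about $1/(p_\gamma\epsilon^2)$ episodes to reach relative error $\epsilon$. Sinha, O'Kelly, Tedrake and Duchi [1] proposed *neural bridge sampling*, which uses $\nabla f$ to move samples along a ladder of tilted distributions. Their analysis gives a cost of order $\log^2(1/p_\gamma)/\epsilon^2$. It is asymptotic in the number of particles, and it assumes that every Markov chain is well mixed and that neighboring distributions overlap.

This leaves three questions. For which systems is a polylogarithmic cost attainable? Is the square optimal? How much is a gradient worth?

We answer them for scores that are sums of $H$ bounded rewards. Cumulative reward is also the score in the MountainCar and CarRacing studies of [1]. We assume that the system forgets its past, either in distribution (*ergodic*) or along each trajectory (*stable*), and that a bounded tilt reaches the threshold. Section 2 gives the definitions.

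| System | A call returns | Calls per tilted sample | Calls to estimate $p_\gamma$ | Lower bound ($\epsilon\ge1/H$) |
|---|---|---|---|---|
| Ergodic | $f$, with or without $\nabla f$ | $\widetilde O(H^2)$ | $\widetilde O(H^3/\epsilon^2)$ | $H^{3-o(1)}/\epsilon^2$ |
| Stable | $f$ | $\widetilde O(H)$ | $\widetilde O(H^2/\epsilon^2)$ | $H^{2-o(1)}/\epsilon^2$ |
| Stable | $f$ and $\nabla f$ | $\widetilde O(1)$ | $\widetilde O(H/\epsilon^2)$ | $H^{1-o(1)}/\epsilon^2$ |

In the large-deviation regime, $H$ is proportional to $\log(1/p_\gamma)$. The square is then the right exponent for stable systems *without* gradients. Gradients improve it to one. For ergodic systems no method attains it.

**Contributions and outline.** Section 2 presents the model and the algorithms. Section 3 states the upper and lower bounds. Section 4 determines how slowly a power-law memory can fade before the cost becomes superpolynomial. The appendices contain the proofs.

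### 1.1 Related work

**Safety evaluation.** Corso et al. [2] survey black-box validation. Arief et al. [3] explain how black-box variance reduction can fail undetected, and they develop relaxed certificates. Our guarantees are two-sided and rest on the dynamics instead of the shape of the failure set.

**Sampling techniques.** Particle methods for rare events [4] have relative variance linear in $H$ under mixing conditions like ours [5]. They observe intermediate potentials and clone the state. Recent work on guided generation [6–8] assumes an approximate value function. Our simulator supplies neither.

Gradient-query bounds for normalizing constants are known for strongly log-concave targets, including a lower bound analogous to our third row [9]. Well-conditioned log-concave sampling takes subpolynomially many queries in the dimension [10], but more than polylogarithmically many [11]. General smooth targets can require exponentially many [12]. Our gradient sampler uses the order of time to reach a polylogarithmic cost without log-concavity.

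**Borrowed ideas.** Our window sampler places a particle filter inside a rejection loop, as in Golowich et al. [7]. We combine it with series estimates of exponentials [13], randomized line integrals of the gradient as in Chen et al. [14], rollout value estimates [15], lookahead [16], blocking [17] and path sampling [18]. The absence of phase transitions in one dimension is classical [19]. Our splicing argument follows the canonical-path method [20], and Section 4 adapts Dyson's hierarchical model [21]. The main lower bound combines moment matching [22] with effective conductance on trees [23].

To our knowledge, the sharp exponents, the polylogarithmic gradient sampler and the cubic lower bound are new.

## 2 Proposed approach

The disturbances $X_1,\dots,X_H$ are independent, with known laws $\mu_t$ on a finite-dimensional normed space. From a fixed $s_0$, the system evolves on a standard Borel state space by
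$$s_t=F_t(s_{t-1},x_t),\qquad R_t(x):=r_t(s_t)\in[0,1],\qquad f(x)=\sum_{t=1}^HR_t(x).$$
The state space and the measurable maps $F_t,r_t$ are unknown. A *value call* returns $f(x)$ at a chosen $x$. A *gradient call* also returns $\nabla f(x)$, or zero if the gradient does not exist.

A system is **$(m,\kappa)$-ergodic** if, for all $t\le H-m$ and all states $s,s'$,
$$P_0(s_{t+m}\in\cdot\mid s_t=s)\le\kappa\,P_0(s_{t+m}\in\cdot\mid s_t=s').\tag{1}$$
This holds, for example, when transition densities are bounded above and below. The controller may be discontinuous and the dynamics chaotic.

A system is **$(L,\lambda)$-stable**, where $0<\lambda<1$, if for all $t,x,x'$,
$$\mathbb E e^{\|X_t\|}\le L,\qquad |R_t(x)-R_t(x')|\le L\sum_{u\le t}\lambda^{t-u}\|x_u-x'_u\|.\tag{2}$$
This covers contracting closed loops that are Lipschitz in the disturbance and have Lipschitz rewards. ReLU controllers and Gaussian noise are allowed.

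We use the tilts $P_\beta(dx)=e^{-\beta f(x)}P_0(dx)/Z_\beta$. A threshold $\gamma$ is **$B$-admissible** if
$$P_0(f\le\gamma)\le\tfrac12\le P_B(f\le\gamma).$$
The second inequality keeps $\gamma$ away from the extreme edge of the distribution. A sufficient condition is
$$P_0(f\le\gamma-aH)\ge e^{-bH}\quad\text{and}\quad B\ge(b+1)/a\tag{3}$$
for some $a,b>0$, since then $P_B(f>\gamma)\le e^{-B\gamma}/Z_B\le e^{-H}$.

The estimator rests on the identity
$$p_\gamma=e^{\beta\gamma}Z_\beta J_\beta,\qquad J_\beta:=\mathbb E_\beta\big[e^{\beta(f-\gamma)}I\{f\le\gamma\}\big].\tag{4}$$

> **Algorithm 1: Bridge sampling with window samplers**
>
> 1. Find by bisection a $\beta\in[0,B]$ with $\frac14\le P_\beta(f\le\gamma)\le\frac34$.
> 2. Set $K=\lceil CH/\epsilon^2\rceil$ and $\Delta=\beta/K$. Draw independent $x^i\sim P_{i\Delta}$ for $0\le i\le K$.
> 3. Set $\widehat Z=\prod_{i=1}^K\exp\big(-\Delta[f(x^{i-1})+f(x^i)]/2\big)$.
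> 4. Estimate $J_\beta$ by an average $\widehat J$ over $\widetilde O(H/\epsilon^2)$ samples from $P_\beta$.
> 5. Return $\hat p_\gamma=e^{\beta\gamma}\widehat Z\widehat J$.

Step 3 is the geometric bridge used in [1], with one sample per rung. The main task is to produce the samples. We do so on time windows of polylogarithmic length, using a particle filter that needs only noisy estimates of a suitable partial score.

**Rollouts for ergodic systems.** Changing one disturbance can alter the entire future, so we generate disturbances in order. The partial score is $\mathbb E_0[f\mid x_{\le t}]$, which $\widetilde O(H)$ random completions estimate to constant accuracy. We sample a window, keep its first disturbance, and advance one step.

**One gradient for all windows.** In a stable system, windows separated by frozen buffers are nearly independent. A value call gives the change in score for one window. A single gradient call, at a suitably randomized point, gives a nearly unbiased estimate for every window. Causality makes rounded versions of these estimates nearly independent. Two sweeps of simultaneous window updates then produce a sample.

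## 3 Performance analysis

Let $H\ge2$ and $0<\epsilon,\delta\le1/2$. Algorithms know $B$ and the class parameters. Constants $c,C$ may depend on these, and $\widetilde O$ hides a factor $C\log^C(H/\epsilon)$ or $C\log^C(H/\delta)$. Set

- $k=3$ for ergodic systems, with value or gradient calls;
- $k=2$ for stable systems with value calls;
- $k=1$ for stable systems with gradient calls.

An *$\epsilon$-estimator* for a class returns $\hat p_\gamma$ with $|\hat p_\gamma/p_\gamma-1|\le\epsilon$, with probability at least $3/4$, for every system in the class and every $B$-admissible threshold.

**Theorem 1.** *In each of the three settings:*

*(a) For every $\beta\in[0,B]$, one can sample from $P_\beta$ within total variation distance $\delta$ using $\widetilde O(H^{k-1})$ calls.*

*(b) Algorithm 1 is an $\epsilon$-estimator that uses $\widetilde O(H^k/\epsilon^2)$ calls.*

**Theorem 2.** *Fix $B>0$ and $0<\eta<1$. For all sufficiently large $H$ and all $\epsilon\in[1/H,1/2]$, every adaptive randomized $\epsilon$-estimator makes at least $H^{k-\eta}/\epsilon^2$ calls in the worst case. This holds already for $(1,1)$-ergodic systems and for $(4,\lambda)$-stable systems with any $\lambda$. The hard instances have $\log(1/p_\gamma)=\Theta(H/\log^2H)$.*

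Appendices A and B give the proofs. We add three remarks.

First, the sampling exponents are also optimal at accuracy $\delta=H^{-2}$. A polynomially faster sampler for $k=2$ or $3$, inserted in Algorithm 1, would contradict Theorem 2. For stable systems, gradients therefore reduce the sampling cost from $H^{1-o(1)}$ to $\mathrm{polylog}(H)$.

Second, the lower bound for $k=1$ holds even if each call reveals every state and reward. In the worst case, the gradient of the total score is as useful as the full trajectory, up to a factor $H^{o(1)}$.

Third, the exponents have a common source. Relative accuracy requires about $H^2/\epsilon^2$ observations of individual rewards. A gradient call isolates at most $H$ of them, and a value call about one. In an ergodic system, isolating one reward can require averaging away the future over $H$ calls.

**Overall efficiency.** Admissibility implies $\log(1/p_\gamma)\le BH+\log2$. If $\gamma\le\mathbb E_0f-aH$ for a fixed $a>0$, martingale concentration gives $\log(1/p_\gamma)=\Omega(H)$. Algorithm 1 then costs $\widetilde O(\log^k(1/p_\gamma)/\epsilon^2)$, while naive Monte Carlo costs $e^{\Omega(H)}$. The state dimension enters only through the class parameters.

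## 4 Slowly fading memory

A system has *memory exponent* $\alpha>1$, with constant $L$, if $\|X_t\|\le1$ almost surely and
$$|R_t(x)-R_t(x')|\le L\sum_{u\le t}(1+t-u)^{-\alpha}\|x_u-x'_u\|.$$

**Theorem 3.** *This class has an $\epsilon$-estimator that uses $\widetilde O\big(H^C\exp(C\sum_{i\le H}i^{1-\alpha})/\epsilon^2\big)$ value calls. The bound is polynomial for $\alpha\ge2$. If $1<\alpha<2$, and $L$ and $B$ exceed constants depending on $\alpha$, the optimal cost at $\epsilon=1/2$ is $\exp(\Theta(H^{2-\alpha}))$, with or without gradients.*

The proof is in Appendix B.3. Below $\alpha=2$, the tilted distribution can split into many separated modes, and one hidden mode can carry most of the risk.

## 5 Conclusion

For cumulative rewards and admissible thresholds, a system that forgets its past can be evaluated at a cost polynomial in the horizon. The optimal exponent depends on how it forgets and on what the simulator returns.

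The results have limits. The hidden factors grow exponentially with $B$ and with the memory time, and we have not tested the algorithms empirically. The stable hard instances use disturbances of dimension $O(\log H)$, so better rates may hold in a fixed dimension. We do not treat scores defined by a minimum over time, and we do not prove that the Hamiltonian sampler of [1] mixes.

## Broader impact

These guarantees concern the simulated model. A safety claim based on them also needs evidence for the disturbance law and for the forgetting assumption, which our algorithms do not check.

## A Sampling the tilted distributions

This appendix proves Theorem 1(a). We repeatedly use Doeblin's bound: a Markov kernel with $Q(s,\cdot)\le\Gamma Q(s',\cdot)$ for all $s,s'$ contracts total variation distances and oscillations by a factor $1-1/\Gamma$.

### A.1 One window

Let $y=(y_1,\dots,y_\ell)$ have a product law $\mu$. A *$D$-guide* is a sequence of functions $g_j(y_{\le j})$ with $g_0=0$ and
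$$|g_j-g_{j-1}|\le D,\qquad \sup V_j\le e^D\inf V_j,\qquad V_j(y_{\le j}):=\mathbb E_\mu[e^{g_j-g_\ell}\mid y_{\le j}].$$
A *probe* at $(j,y_{\le j})$ returns a fresh sub-Gaussian variable with mean $g_j(y_{\le j})$ and variance proxy $v\ge1$.

**Lemma 4.** *Using $v\cdot\mathrm{poly}(\ell,e^D,\log(2/\delta))$ probes, one can sample within total variation distance $\delta$ from the law proportional to $e^{-g_\ell}\mu$.*

*Proof.* Let $\zeta>0$ be small.

*Weights.* An average $\hat g$ of $O(v\log(1/\zeta))$ probes of a value $g$ satisfies $\Pr(|\hat g-g|>0.1)\le\zeta$ and $\mathbb E(|\hat g-g|-0.1)_+\le\zeta$. For the analysis, clip each average to $[g-0.1,g+0.1]$. This changes the run with probability at most $\zeta$ per average and shifts the mean by at most $\zeta$. From independent averages form
$$\hat w=e^{-\hat g^{(0)}}\sum_{i=0}^{\lceil\log(1/\zeta)\rceil}\frac1{i!}\prod_{a=1}^i\big(\hat g^{(0)}-\hat g^{(a)}\big).$$
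Each difference is at most $0.2$ in absolute value, so $\hat we^g\in[1/2,2]$. Conditioning on $\hat g^{(0)}$ turns the sum into a truncated exponential series. Hence $\mathbb E\hat w=e^{-g}(1+O(\zeta))$.

*Filter.* Start $n$ particles with empty prefixes, unit weights and $\hat w_0=1$. At step $j$, each new particle independently does the following. It picks a parent in proportion to weight, appends a fresh $y_j$, draws an estimate $\hat w_j$ of $e^{-g_j}$, and takes the weight $\omega_j=\hat w_j/\hat w_{j-1}$. The denominator is the estimate stored by its parent. Let $\widehat Z_j$ be the product of the average weights at steps $1,\dots,j$.

Put $\bar w(y)=\mathbb E[\hat w_\ell\mid y]$ and $\bar Z=\mathbb E_\mu\bar w$. Define $h_j=\mathbb E_\mu[\bar w\mid y_{\le j}]/\hat w_j$ for $j<\ell$, and $h_\ell=1$. Given its parent, a particle's $\omega_jh_j$ has mean equal to the parent's $h_{j-1}$. Therefore
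$$\mathcal M_j=\widehat Z_{j-1}\,\frac1n\sum_i\omega_j^ih_j^i$$
is a martingale from $\mathcal M_0=\bar Z$ to $\mathcal M_\ell=\widehat Z_\ell$. Let $Y$ be a final particle chosen in proportion to weight. The same calculation with a bounded terminal function $\varphi$ gives
$$\mathbb E[\widehat Z_\ell\,\varphi(Y)]=\mathbb E_\mu[\bar w\varphi].\tag{5}$$

Each $\omega_jh_j$ is within a factor $4$ of $e^{g_{j-1}-g_j}V_j$. So $\mathcal M_j/\mathcal M_{j-1}$ is an average of $n$ conditionally independent mean-one variables in $[0,\Gamma]$, where $\Gamma=16e^{3D}$. Take $n=\lceil8\ell^2\Gamma^2\log(2\ell/\zeta)\rceil$. By Hoeffding's inequality, all these ratios are within $1/(4\ell)$ of one with probability at least $1-\zeta$. In that case $\widehat Z_\ell/\bar Z\in[3/4,4/3]$. Also $\mathbb E\widehat Z_\ell^2\le(1+\Gamma/n)^\ell\bar Z^2\le2\bar Z^2$.

*Rejection.* Let $Z_*$ be the estimate from a pilot run, and suppose $Z_*/\bar Z\in[3/4,4/3]$. Run fresh filters, accepting $Y$ with probability $\min\{1,\widehat Z_\ell/(2Z_*)\}$. Each attempt succeeds with probability at least $1/4$, so $O(\log(1/\zeta))$ attempts suffice except with probability $\zeta$. By Cauchy–Schwarz, the cap removes mass at most $\sqrt{2\zeta}\,\bar Z$ from (5).

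The total error is $O(\sqrt\zeta)$ plus $\zeta$ times the number of averages. That number is polynomial in $\ell$, $e^D$ and $\log(1/\zeta)$. Take $\zeta$ to be a large fixed power of $\delta/(\ell e^D)$. ∎

### A.2 Ergodic systems

For $a\le b$ and $\varphi\ge0$, put
$$Q_{a,b}\varphi(s)=\mathbb E_0\Big[e^{-\beta\sum_{a<j\le b}r_j(s_j)}\varphi(s_b)\,\Big|\,s_a=s\Big].$$
Let $\bar\kappa=\kappa e^{Bm}$. By (1), $Q_{a,b}\varphi(s)\le\bar\kappa Q_{a,b}\varphi(s')$ whenever $b\ge a+m$. Under $P_\beta$ the states form a Markov chain with $m$-step kernel $Q_{a,a+m}(s,ds')\,Q_{a+m,H}1(s')/Q_{a,H}1(s)$. Consequently,
$$P_\beta(s_{a+m}\in\cdot\mid s_a=s)\le\bar\kappa^2P_\beta(s_{a+m}\in\cdot\mid s_a=s').\tag{6}$$

Let $u_t(s)=\mathbb E_0[\sum_{j>t}r_j(s_j)\mid s_t=s]$. Doeblin's bound gives $\operatorname{osc}u_t\le m\kappa$. Thus the martingale
$$\bar f_t:=\mathbb E_0[f\mid x_{\le t}]=\sum_{j\le t}r_j(s_j)+u_t(s_t)$$
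has increments bounded by $1+m\kappa$. By Azuma's inequality, a call at a random completion of $x_{\le t}$ is sub-Gaussian with mean $\bar f_t$ and variance proxy $CH$.

Suppose $x_{<t}$ has been chosen. Let $b=\min\{t+\ell,H\}$, where $\ell=\lceil C\log(H/\delta)\rceil$. On the window $t,\dots,b$, use $g_j=\beta(\bar f_j-\bar f_{t-1})$. Then
$$V_j=e^{\beta u_j(s_j)}\,Q_{j,b}[e^{-\beta u_b}](s_j).$$
The oscillation of $\log V_j$ is at most $Bm\kappa+\log\bar\kappa$ if $b-j\ge m$, and at most $2Bm\kappa+Bm$ otherwise. So $g$ is a $C$-guide, and two calls give a probe with $v=CH$. Sample the window by Lemma 4 to accuracy $\delta/(2H)$, and keep its first coordinate as $x_t$.

It remains to bound the error from the finite lookahead. For an exact window sample, this coordinate has $\mu_t$-density proportional to $e^{-\beta r_t(s_t)}Q_{t,b}\varphi(s_t)$, where $\varphi=e^{-\beta u_b}$. The true conditional law under $P_\beta$ has $\psi=Q_{b,H}1$ in place of $\varphi$. The two agree if $b=H$. Otherwise $\log(\varphi/\psi)$ has oscillation at most $C$, and
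$$\frac{Q_{t,b}\varphi(s)}{Q_{t,b}\psi(s)}=\mathbb E_\beta[(\varphi/\psi)(s_b)\mid s_t=s].$$
By (6), the supremum of this ratio is at most $1+C(1-\bar\kappa^{-2})^{\lfloor\ell/m\rfloor}\le1+\delta/(2H)$ times its infimum.

The $H$ steps have total error at most $\delta$, and each uses $\widetilde O(H)$ calls. ∎

### A.3 Stable systems

**Bounded disturbances.** Suppose $x,x'$ agree after time $j$ and $\|x_u-x_u'\|\le2\rho$ for all $u$. By (2),
$$\sum_{t\ge j}|R_t(x)-R_t(x')|\le\sum_{i\ge0}\min\Big\{1,\frac{2L\rho\lambda^i}{1-\lambda}\Big\}\le C\log(2+\rho)=:D.\tag{7}$$
In particular, setting $x_t$ to zero changes $f$ by at most $C\log(2+\|x_t\|)$. The conditional $\mu_t$-density of $x_t$ under $P_\beta$, given the other coordinates, is therefore at most $C(2+\|x_t\|)^C$. This gives $P_\beta(\|x_t\|>\rho)\le Ce^{-\rho/2}$.

Take $\rho=C\log(H/\delta)\ge1$ and condition each $\mu_t$ on $\|x_t\|\le\rho$. This changes $P_\beta$ by at most $\delta$. Note that $e^{CD}=\widetilde O(1)$. On the restricted domain, changing one coordinate changes $f$ by at most $D$. For prefixes $a,a'$ and suffixes $b,b'$ at any cut, (7) also gives
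$$|f(a,b)-f(a',b)-f(a,b')+f(a',b')|\le2D.\tag{8}$$

**Finite memory.** Let $\widetilde R_t$ be $R_t$ with the coordinates $u\le t-w$ set to zero, and let $\tilde f=\sum_t\widetilde R_t$. These functions also satisfy (2), (7) and (8). Moreover,
$$|\widetilde R_t-R_t|\le\zeta:=L\rho\lambda^w/(1-\lambda).$$
We sample the tilt of $\tilde f$, which adds an error $O(H\zeta)$. We choose $w$ at the end.

Split time into blocks of length $w$, the last possibly shorter, with contents $z_1,z_2,\dots$. By (7),
$$\tilde f=\sum_j\big[\varphi_j(z_j)+\psi_j(z_{j-1},z_j)\big],\qquad|\psi_j|\le D,$$
where $\varphi_j$ is the reward of block $j$ when $z_{j-1}=0$. Between frozen blocks, the free blocks thus form a Markov chain in either direction. Its kernels satisfy Doeblin's condition with $\Gamma=e^{4BD}$. Put $d=\lceil e^{4BD}\log(H/\delta)\rceil$. Changing a frozen block changes the law of a free block at distance $d$ by at most $\delta/H$.

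**Two sweeps.** First freeze blocks $2d,4d,\dots$ at zero and sample the others from their conditional law. Then freeze blocks $d,3d,\dots$ at their current values and resample the others.

Had the first frozen blocks been drawn from their true marginal, the result would be exact. The second sweep depends only on blocks $d,3d,\dots$, which are conditionally independent in the first sweep. Using zeros changes their joint law by at most $2\delta$.

In either sweep the free coordinates form intervals $I$ of length at most $2dw$, separated by $w$ frozen coordinates. Let $\Delta_I(y)$ be the change in $\tilde f$ when $x_I$ moves from $0$ to $y$. It does not depend on the other free intervals. So the intervals are independent, with densities proportional to $e^{-\beta\Delta_I}$. By (7) and (8), $g_j=\beta\Delta_I(y_{\le j},0)$ is a $2BD$-guide.

Run Lemma 4 for all intervals in lockstep, each to accuracy $\delta/H$. In each round, every interval requests a probe of some $\Delta_I(y_I)$. These quantities are bounded by $\Lambda=2dw\rho L/(1-\lambda)$. To *round* a number in $[-\Lambda,\Lambda]$ is to replace it by a random element of $\{-\Lambda,\Lambda\}$ with the same mean.

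**Probes from values.** The difference of two value calls is within $2H\zeta$ of $\Delta_I(y_I)$. Round it. One round of probes costs at most $2H$ calls.

**Probes from one gradient.** Draw independent uniform $U_I\in[0,1]$. Let $x(U)$ equal $U_Iy_I$ on each $I$ and take the frozen values elsewhere. Draw an independent perturbation $\chi$ that has a density and satisfies $\|\chi_t\|\le\lambda^w$. By Rademacher's theorem, every $R_t$ is almost surely differentiable at $x(U)+\chi$. One gradient call gives all the numbers
$$Y_I=\big\langle\nabla_{x_I}f(x(U)+\chi),\,y_I\big\rangle\in[-\Lambda,\Lambda].$$
Round them independently.

To analyze their joint law, let $f_I=\sum_{t\le\max I+w}R_t$ and $Y_I'=\partial_{U_I}f_I(x(U)+\chi)$. Then $|Y_I-Y'_I|\le H\zeta$. By causality, $Y'_I$ does not depend on the $U$-variables of later intervals.

Condition on $\chi$ and on the $U$-variables and roundings of earlier intervals. By the fundamental theorem of calculus, the mean of $Y'_I$ is the increment of $f_I$ from $U_I=0$ to $U_I=1$. This is within $4H\zeta$ of $\Delta_I(y_I)$, whatever the conditioning. We can therefore couple the intervals from left to right.

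With either type of call, each round is thus within total variation distance $5H^2\zeta$ of independent, exactly unbiased probes. After multiplication by $\beta$, these have variance proxy $\max\{1,B^2\Lambda^2\}$.

The number of rounds is polynomial in $w$ and $\log(H/\delta)$, while $\zeta$ decays exponentially in $w$. Taking $w=\lceil C\log(H/\delta)\rceil$ makes the total error $O(\delta)$ and the number of rounds $\widetilde O(1)$. Rescale $\delta$ to finish. ∎

## B Performance analysis

### B.1 Proof of Theorem 1(b)

**Lemma 5.** *If $\beta\in[0,B]$ and $\frac14\le P_\beta(f\le\gamma)\le\frac34$, then $1/J_\beta=\widetilde O(H)$.*

*Proof.* Suppose random variables $f^0,\dots,f^H$ have the following properties:

- $f^0$ and $f^H$ are independent, each with the law of $f$ under $P_\beta$;
- consecutive variables differ by at most $D$;
- the law of each $f^t$ is at most $\Gamma$ times the law of $f^0$.

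If $P_\beta(f\le\gamma)\in[\frac18,\frac78]$, then $f^0>\gamma\ge f^H$ with probability at least $1/64$. On that event some $f^t$ with $t\ge1$ lies in $(\gamma-D,\gamma]$. A union bound gives
$$J_\beta\ge e^{-BD}/(64\,\Gamma H).\tag{9}$$

For a stable system, first restrict the disturbances as in Appendix A.3 with $\delta=1/8$. The original $P_\beta$ dominates $7/8$ times the restricted one, so it suffices to treat the latter. Take independent samples $X,X'$ and let $f^t=f(X_{\le t},X'_{>t})$. By (8), the product of the prefix and suffix marginals is at most $e^{2BD}P_\beta$. So (9) applies with $\Gamma=e^{2BD}=\widetilde O(1)$.

For an ergodic system, take independent state paths $S,S'$ under $P_\beta$. Let $f^0$ be the score of $S'$. For $1\le t\le H-m$, let $f^t$ be the score of a path that follows $S$ through time $t$ and $S'$ from time $t+m$. Fill the gap from its conditional law under $P_\beta$. For the remaining $t$, use the score of $S$. By (6), (9) applies with $\Gamma=\bar\kappa^2$ and $D=m$. ∎

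We first analyze Algorithm 1 with exact samples.

*Bisection.* The function $\beta\mapsto P_\beta(f\le\gamma)$ is $H$-Lipschitz and takes the value $1/2$ on $[0,B]$. At each midpoint, estimate it within $1/16$. Stop if the estimate lies in $[3/8,5/8]$, and otherwise keep the half that contains a crossing. The search stops by the time the interval has length $1/(8H)$. It succeeds with probability $0.95$ using $\widetilde O(1)$ samples.

*Bridge.* The mean of $\log\widehat Z$ is the trapezoid rule for $\log Z_\beta=-\int_0^\beta\mathbb E_bf\,db$. The integrand is monotone with variation at most $H$, so the bias is at most $\Delta H$.

For $|b-i\Delta|\le\Delta\le1/H$ we have $P_{i\Delta}\le eP_b$, and hence $\operatorname{Var}_{i\Delta}f\le e\operatorname{Var}_bf$. Therefore
$$\operatorname{Var}\log\widehat Z\le\Delta^2\sum_{i=0}^K\operatorname{Var}_{i\Delta}f\le2e\Delta\int_0^\beta\operatorname{Var}_bf\,db=2e\Delta(\mathbb E_0f-\mathbb E_\beta f)\le2e\Delta H.$$
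For a large constant in $K$, Chebyshev's inequality gives $|\widehat Z/Z_\beta-1|\le\epsilon/3$ with probability $0.95$.

*Last factor.* The variables averaged in $\widehat J$ lie in $[0,1]$. By Lemma 5, $\widetilde O(H/\epsilon^2)$ of them give relative error $\epsilon/3$ with probability $0.95$.

By (4), the algorithm succeeds with probability $0.85$ using $n=\widetilde O(H/\epsilon^2)$ samples. Replace them by samples from Theorem 1(a) with $\delta=1/(10n)$. ∎

### B.2 Proof of Theorem 2

Set
$$q=\lceil400/\eta\rceil,\qquad h=\lfloor H/2\rfloor,\qquad a=B/(4\log H),$$
and let $M$ be a power of two in $[H^{20},2H^{20}]$. Constants may depend on $B$ and $\eta$. Limits are as $H\to\infty$, uniformly in $\epsilon\in[1/H,1/2]$.

**The instances.** For $\theta\in[0,1/2]$, draw an $H\times M$ table $\xi=G+A$ with all components independent. The $G_{t,z}$ are standard Gaussian. For $t>h$, let $A_{t,z}=0$. The entries with $t\le h$ are called *perturbed* and have
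$$\mathbb P^\theta(A_{t,z}=j)=2^{-q}\binom qj\big(1+\theta(-1)^j\big),\qquad0\le j\le q.$$
Put $r_{t,z}=\frac12+\xi_{t,z}/(2\log H)$. With probability $1-o(1)$, all these numbers lie in $[0,1]$. We build two systems from the table.

- *Stable system.* Index the columns by $z\in\{0,1\}^{\log_2M}$ and use the supremum norm. Let $X_t$ be uniform on these points, $s_t=x_t$, and $R_t(x)=\sum_zr_{t,z}(1-4\|x_t-z\|)_+$. This system is $(4,\lambda)$-stable.
- *Ergodic system.* Let $X_t$ be uniform on $(0,M]$. Draw independent uniform permutations $\pi_{t,s}$ of $\mathbb Z/M$, and fix them as part of the system. Let $s_t=\pi_{t,s_{t-1}}(\lceil x_t\rceil\bmod M)$ and $R_t=r_{t,s_t}$. This system is $(1,1)$-ergodic, and every reported gradient is zero.

In both systems $f(X)=H/2+\Sigma/(2\log H)$, where $\Sigma=\sum_t\xi_{t,z_t}$ and the $z_t$ are independent and uniform.

**Step 1: a small change in $\theta$ changes the failure probability.** Averaging over both the table and the $z_t$,
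$$\mathbb E^\theta e^{-s\Sigma}=\Phi(s)\big(1+\theta T(s)\big)^h,\qquad\Phi(s)=e^{Hs^2/2}\Big(\frac{1+e^{-s}}2\Big)^{qh},\qquad T(s)=\tanh^q(s/2).$$
Define
$$y=-\Phi'(a)/\Phi(a),\qquad\gamma=\frac H2+\frac y{2\log H},\qquad\tau=\frac{6\epsilon}{hT(a)}=\epsilon H^{-1+o(1)}.$$
Let $\bar p_\theta=\mathbb P^\theta(\Sigma\le y)$. Laplace inversion gives
$$\bar p_\theta=\frac{e^{ay}\Phi(a)}{2\pi}\int_{\mathbb R}\varphi(u)\big(1+\theta T(a+iu)\big)^h\frac{du}{a+iu},\qquad\varphi(u)=e^{iuy}\frac{\Phi(a+iu)}{\Phi(a)}.$$
Here $\varphi$ is the characteristic function of a centered sum of a variance-$H$ Gaussian and $qh$ independent bits. So $|\varphi(u)|\le e^{-Hu^2/2}$ and $\varphi(v/\sqrt H)\to e^{-(1+q/8)v^2/2}$. Since $a\sqrt H\to\infty$, dominated convergence gives
$$\bar p_0=\Theta\big(e^{ay}\Phi(a)/(a\sqrt H)\big).\tag{10}$$
On the real line, $H\le(\log\Phi)''\le CH$. Hence $\log(1/\bar p_0)=\Theta(Ha^2)$.

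Write $\Psi(u)=(1+\tau T(a+iu))^h$, so that $1+6\epsilon\le\Psi(0)\le e^3$. For $|u|\le a$, we have $|T(a+iu)|\le CT(a)$ and $|T'(a+iu)|\le CT(a)/a$. Thus $|\Psi(u)-\Psi(0)|\le C\epsilon|u|/a$. Replacing $\Psi(u)$ by $\Psi(0)$ on this range changes the integral by $O(\epsilon/(a^2H))=o(\epsilon/(a\sqrt H))$.

For $|u|>a$, the bound $|T(a+iu)|\le\coth^q(a/2)$ gives $|\Psi(u)|\le\exp(C\log^{2q}H)$. The Gaussian factor makes this range smaller than any power of $1/H$. Therefore
$$1+5\epsilon\le\bar p_\tau/\bar p_0\le C.\tag{11}$$

**Step 2: almost every table is a valid instance.** Let $\theta\in\{0,\tau\}$. Two independent index sequences agree at $j\sim\mathrm{Bin}(H,1/M)$ times. If $j=0$, both fail with probability $\bar p_\theta^2$. For any set of $j$ agreements, Markov's inequality and (10) bound that probability by
$$2^j\big(e^{ay}\mathbb E^\theta e^{-a\Sigma}\big)^2\le2^jCH\bar p_\theta^2.$$
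Here we used $\mathbb Ee^{-2a\xi_{t,z}}\le2(\mathbb Ee^{-a\xi_{t,z}})^2$. So the relative variance of $p_\gamma$ over tables is $O(H^2/M)$. With probability $1-o(1)$,
$$|p_\gamma/\bar p_\theta-1|\le\epsilon/10.\tag{12}$$

For a fixed table, $P_B$ is the tilt by $e^{-2a\Sigma}$. Thus
$$P_B(f>\gamma)\le e^{-ay}\,\mathbb E_0e^{-a\Sigma}\big/\mathbb E_0e^{-2a\Sigma}.$$
Each expectation is a product of $H$ independent column averages and has relative variance $O(H/M)$ over tables. With probability $1-o(1)$, the right side is at most $Ce^{-ay}\Phi(a)/\Phi(2a)\le Ce^{-Ha^2/2}$. Hence $\gamma$ is $B$-admissible.

By (11) and (12), an $\epsilon$-estimator distinguishes $\theta=0$ from $\theta=\tau$ with success probability $3/4-o(1)$ under each hypothesis. We show that $N\le H^{k-\eta}/\epsilon^2$ calls cannot do this. Fix the algorithm's random seed and stop it after $N$ calls.

**Step 3: only isolated entries reveal $\theta$.** Consider an algorithm that adaptively makes a bounded number of linear measurements of a table of this form with $n$ entries. The *leverage* of entry $e$ is $\|\Pi\mathbf 1_e\|_2^2$, where $\Pi$ projects onto the span of the measurement vectors chosen so far. Fix $\iota\in(0,1]$. Entry $e$ becomes *exposed* when its leverage exceeds $\iota$.

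**Lemma 6.** *Suppose at most $E$ perturbed entries are exposed on every run. Then every event $\mathcal A$ determined by the answers satisfies*
$$|\mathbb P^\tau(\mathcal A)-\mathbb P^0(\mathcal A)|\le C\tau\big(\sqrt E+n\iota^{q/4}\big).$$

*Proof.* The score in $\theta$ of a perturbed entry is $S_e=(-1)^{A_e}/(1+\theta(-1)^{A_e})$, and $|S_e|\le2$. Let $W$, with $|W|\le1$, be any function of $(A_{e'})_{e'\ne e}$ and of the answers preceding the measurement that exposes $e$. If $e$ is never exposed, $W$ may use all answers. We claim that
$$|\mathbb E^\theta[WS_e]|\le\omega:=q!\,\iota^{q/2}.\tag{13}$$

Fix the other $A_{e'}$, and let $\psi(b)$ be the mean of $W$ when $A_e$ is set to a real number $b$. The conditional expectation in (13) is $2^{-q}\sum_j(-1)^j\binom qj\psi(j)$. This is a finite difference of order $q$, so its absolute value is at most $2^{-q}\sup_b|\psi^{(q)}(b)|$.

Orthonormalize the measurements as they are chosen, discarding redundant ones. Each new answer is conditionally Gaussian with variance one. Whether a measurement exposes $e$ is known before it is answered. The likelihood ratio of the answers before exposure, for $b+s$ against $b$, therefore has the form $\exp(sY-s^2V/2)$. Here $V\le\iota$ is the leverage accumulated before exposure.

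This ratio has mean one for every real $s$. So $\psi(b+s)=\mathbb E_b[We^{sY-s^2V/2}]$ extends to an entire function of $s$, bounded by $e^{\iota(\operatorname{Im}s)^2/2}$. Cauchy's estimate on a circle of radius $\iota^{-1/2}$ proves (13).

Let $\mathcal X$ be the final set of exposed perturbed entries. Summing over perturbed entries,
$$\frac d{d\theta}\mathbb P^\theta(\mathcal A)=\sum_e\mathbb E^\theta\big[I_{\mathcal A}I\{e\notin\mathcal X\}S_e\big]+\mathbb E^\theta\Big[I_{\mathcal A}\sum_{e\in\mathcal X}S_e\Big].$$
By (13), the first sum is at most $n\omega$ in absolute value.

For the second term, expand $\mathbb E^\theta(\sum_{e\in\mathcal X}S_e)^2$. The diagonal contributes at most $4E$. Order $\mathcal X$ by exposure time, breaking ties by index. Each cross term is covered by (13) with
$$W=\tfrac12S_{e'}I\{e,e'\in\mathcal X,\ e'\text{ precedes }e\}.$$
The second moment is therefore at most $4E+4n^2\omega$. Apply Cauchy–Schwarz and integrate over $\theta\in[0,\tau]$. ∎

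**Step 4: counting exposed entries.** The leverages sum to the rank of $\Pi$.

For $k=1$, the value, gradient, states and rewards at a query are determined by at most $H$ table entries, whose positions depend only on the query. Reveal these entries. The rank is at most $NH$, so $E\le NH/\iota$.

For $k=2$, a call is one linear measurement plus a known constant. So $E\le N/\iota$.

For $k=3$, identify each query with its sequence of symbols $\lceil x_t\rceil\bmod M$. Reveal the permutations only as they are used. Until the first collision, each new prefix reaches the state of another prefix of the same length with probability at most $N/(M-N)$. Since $N\le H^5$, the probability of any collision is $o(1)$.

Up to this error, distinct prefixes carry independent entries. Number the prefixes of each length in order of discovery, which gives a table with at most $HN$ entries. The queried prefixes form a tree of depth $H$ with at most $N$ leaves. Each call measures the sum along a root-to-leaf path.

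For a vertex $v$ of depth at most $h$, let $c(v)$ be its effective conductance to the leaves. Explicitly, $c(v)$ is the minimum of $\|b\|_2^2$ over arrays $b$ on the strict descendants of $v$ that sum to one along every path from $v$ to a leaf. Such an array has the same measurements as $\mathbf 1_v$. Hence
$$\|\Pi\mathbf 1_v\|_2^2\le c(v).$$
Minimizing separately over the subtree of each child gives
$$c(v)=\sum_{u\text{ child of }v}\frac{c(u)}{1+c(u)}.$$

Let $C_t$ be the sum of $c$ over depth $t$. The constant array $b=1/(H-h)$ shows that $C_h\le N/(H-h)\le2N/H$. The recursion now telescopes:
$$\sum_{1\le\operatorname{depth}(v)\le h}\frac{c(v)^2}{1+c(v)}=\sum_{t=1}^h(C_t-C_{t-1})\le\frac{2N}H.$$
Each exposed perturbed entry contributes at least $\iota^2/2$. Thus $E\le4N/(H\iota^2)$.

In all three cases $E\le4NH^{2-k}/\iota^2$ and $n\le2H^{21}$. Take $\iota=H^{-\eta/4}$. Then
$$\tau\sqrt E\le H^{-\eta/4+o(1)},\qquad n\iota^{q/4}\le2H^{-4}.$$
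By Lemma 6, the answers under the two hypotheses are within total variation distance $o(1)$. This contradicts Step 2. ∎

### B.3 Proof of Theorem 3

**Upper bound.** On the domain $\|x_t\|\le1$, the left side of (7) is at most $D=2L\sum_{i\le H}i^{1-\alpha}$. So (8) holds with this $D$. Apply Lemma 4 to the whole horizon, with the $2BD$-guide $g_j=\beta[f(x_{\le j},0)-f(0)]$ and exact probes. Inequality (9) holds with $\Gamma=e^{2BD}$. The rest of Appendix B.1 applies once the sample size for $\widehat J$ is adjusted accordingly.

**Lower bound.** Let $1<\alpha<2$ and $W=H^{2-\alpha}$. Take $X_t$ uniform on $\{-1,1\}$, and let $\sigma_t$ be $x_t$ clipped to $[-1,1]$. For an interval $I$, write $\sigma_I=\sum_{t\in I}\sigma_t$.

Fix an integer $b$ with $b^{1-\alpha}\le1/3$. Choose $\ell$ so that $n=\lfloor H/(2b^\ell)\rfloor$ lies in $[W/(2b),W]$. For $0\le j\le\ell$, divide the first $nb^\ell$ steps into consecutive level-$j$ intervals of length $b^j$. Call the top-level intervals $I_1,\dots,I_n$. With $a_j=b^{j(1-\alpha)}$, define
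$$f_0=H-\sum_{j=1}^\ell a_j\sum_{I\text{ at level }j}|\sigma_I|,\qquad f_v=f_0-W\phi\Big(\frac1{nb^\ell}\sum_{i=1}^nv_i\sigma_{I_i}\Big).$$
Here $v\in\{-1,1\}^n$ and $\phi(u)=\min\{1,(4u-1)_+\}$.

*The scores belong to the class.* Use the history as the state and start from a reward of one per step. Deduct the term for $I$ evenly over the $|I|$ steps after $I$. Deduct the last term of $f_v$ evenly over the last $\lfloor H/2\rfloor$ steps. Since $\sum_ja_j\le1/2$, rewards lie in $[0,1]$ for large $H$. A level-$j$ deduction has sensitivity $b^{-j\alpha}$ and acts at lags below $2b^j$. The last deduction has sensitivity $O(H^{-\alpha})$. So the memory exponent is $\alpha$, with $L$ depending only on $\alpha$.

*The tilt of $f_0$ is ordered.* Let $I$ have level $j$, and let $I'$ be a child with $\sigma_{I'}\sigma_I\le0$. Flipping all signs in $I'$ increases $|\sigma_I|$ by $2|\sigma_{I'}|$. Since $\sum_{i>j}a_i\le a_j/2$, it lowers $f_0$ by at least $a_j|\sigma_{I'}|$. The flip is injective, so
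$$\mathbb E_\beta\big[|\sigma_{I'}|\,I\{\sigma_{I'}\sigma_I\le0\}\big]\le\max_{u\ge0}ue^{-\beta a_ju}\le\frac1{\beta a_j}.$$
Now $|\sigma_I|$ is at least the sum of $|\sigma_{I'}|$ over all children, minus twice the sum over these opposing children. The average of $\mathbb E_\beta|\sigma_I|/|I|$ equals one at level zero, and at level $j$ it falls by at most $(2b/\beta)b^{-j(2-\alpha)}$.

Fix a constant $\beta\ge2$ that makes the sum of these losses at most $1/8$. By Markov's inequality, the event
$$\mathcal O=\Big\{\sum_i|\sigma_{I_i}|\ge nb^\ell/2\Big\}$$
has $P_\beta$-probability at least $3/4$.

Given all other signs, each level-one interval is nonconstant with probability at least $c$. Each nonconstant interval raises $f_0$ above its minimum by at least $2a_1$. Comparison with a binomial variable gives $P_\beta(f_0\ge\min f_0+cH)\ge3/4$. By pigeonhole, some $\gamma'\ge\min f_0+cH$ satisfies
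$$P_\beta(\mathcal O,\ \gamma'-1<f_0\le\gamma')\ge1/(4H).$$

*A hidden mode dominates the risk.* Put $\gamma=\gamma'-W$. Flipping top-level intervals preserves $f_0$ and $P_0$. For each point of $\mathcal O$, one of these $2^n$ flips makes $\phi=1$. Hence, for every $v$,
$$P_0(f_v\le\gamma)\ge\frac{2^{-n}Z_\beta e^{\beta(\gamma+W-1)}}{4H},\qquad P_0(f_0\le\gamma)\le Z_\beta e^{\beta\gamma}.$$
The ratio of these bounds tends to infinity, because $n\le W$ and $\beta\ge2$.

It follows that $P_0(f_0\le\gamma)=o(1)$. Since $P_0(\phi>0)=o(1)$, the same holds for $f_v$. A minimizer of $f_0$ has probability at least $2^{-H}$, and both of its scores are at least $cH/2$ below $\gamma$. By (3), $\gamma$ is $B$-admissible for all these systems once $B$ exceeds a constant.

Finally, choose $v$ uniformly. At any query made in a run on $f_0$, Hoeffding's inequality shows that the argument of $\phi$ reaches $1/4$ with probability at most $e^{-n/32}$. Otherwise $f_v=f_0$ in a neighborhood of the query. A $1/2$-estimator must distinguish the two systems, so it needs at least $\frac12e^{n/32}=\exp(\Omega(H^{2-\alpha}))$ calls. ∎
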